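\documentclass[prl,amsmath,amssymb,twocolumn,10pt]{revtex4-1}
\usepackage{hyperref}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\sh}{\mathsf h}
\newcommand{\sA}{\mathsf A}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Bound states and edge universality for generic quantum lattice gases\\ in a $d$-dimensional trap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study grand canonical ground states of interacting fermions or bosons on $\Z^d$ in a slowly varying trap. The untrapped Hamiltonian is translation invariant, conserves the particle number, and has finite range and bounded site occupancy. The interactions may have any sign and strength. We call the system a gas if its energy per particle is minimized by a finite cluster, of $k$ particles say; this excludes self-bound matter. We prove that a generic gas satisfies two explicit nondegeneracy conditions, and under these conditions we study edge points at which the trap has nonzero slope. If the clusters are fermions, or if $d=1$, the particles at the edge form groups of $k$, whose positions converge to the determinantal process with the $d$-dimensional Airy kernel of Dean, Le Doussal, Majumdar and Schehr. In $d=1$ the outermost particle has Tracy--Widom fluctuations. If the clusters are bosons and $d\ge2$, the mean number of particles in the same window diverges. No information on the bulk phase is needed.
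\end{abstract}

\maketitle

Atoms in an optical lattice can be imaged one by one \cite{Cheuk}, so the outermost particles of a trapped cloud are accessible to measurement. For ideal fermions their statistics are well understood. In one dimension, the ground state near the end of the cloud is described by the Airy kernel of random matrix theory, and the last fermion follows the Tracy--Widom law of the Gaussian Unitary Ensemble \cite{Eisler,TW}.

Dean, Le Doussal, Majumdar and Schehr \cite{DLMS} found the corresponding result in any dimension. Near a point of the edge, the rescaled positions of free fermions form a determinantal process $\Xi_d$ with kernel
\begin{equation}\label{Kedge}
{\cal K}_{\rm edge}(a,b)=\int\frac{d^dq}{(2\pi)^d}\,e^{-iq\cdot(a-b)}
Ai_1\Big(2^{\frac23}q^2+\frac{a_1+b_1}{2^{1/3}}\Big),
\end{equation}
where $Ai_1(z)=\int_z^\infty Ai$. This is the kernel of the projection $\one(-\Delta+a_1<0)$. Its diagonal $F_d(a_1)$ is, for $d=3$, the edge electron gas profile of Kohn and Mattsson \cite{KM}. Deleporte and Lambert \cite{DL} proved convergence to (\ref{Kedge}) for free fermions in smooth traps.

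Real particles interact, and the bulk of the cloud may be a Fermi liquid, a superfluid or an insulator. Since the density vanishes at the edge, one expects the interactions to drop out there. In $d=1$ this is supported by scaling arguments, the Bethe ansatz and numerics \cite{ACV,Stephan}; we know of no published proof. For attractive forces the expectation must itself be corrected, because dilution does not break bound states. The dilute phase may consist of trions \cite{Rapp}, or of multi-magnon bound states in a frustrated magnet \cite{Hikihara}. The rigorous theory of the dilute Fermi gas \cite{LSS,SY} concerns the energy and relies on repulsion. It does not say which interacting systems have the edge (\ref{Kedge}).

In this Letter, we answer this question for generic lattice systems that are not self-bound, with no assumption on the sign or size of the interaction. We first define the class of models and state the results.

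Each site of $\Z^d$ carries a finite-dimensional Hilbert space with a number operator $n_x$, with eigenvalues $0,1,\dots,n_{\max}$ and a unique empty state. The particles are either fermions or bosons, and may have internal states. Spin systems are included, $n_x$ being the deviation from full polarization. We write $N=\sum_xn_x$ and denote the vacuum by $\Omega$. The Hamiltonian is $H=\sum_xh_x$, where the $h_x$ are the translates of one self-adjoint operator $h$ of finite support, with $[h,N]=0$ and $h\Omega=0$. Attraction, correlated hopping and many-body terms are all allowed.

Let $E_n$ be the bottom of the $n$-particle spectrum, and put
\begin{equation}\label{muc}
\mu_c=\inf_{n\ge1}\frac{E_n}{n},\qquad K=H-\mu_cN\ge0 .
\end{equation}
If the infimum is not attained, the particles prefer aggregates of unbounded size and we call $H$ {\it self-bound}. Otherwise we call $H$ a {\it gas}, and $k$ denotes the smallest minimizer. The bottom of the $k$-particle spectrum is then a bound state, the {\it cluster}. It is a fermion if the particles are fermions and $k$ is odd, and a boson otherwise \cite{EO}. Let $\omega(p)$ be the bottom of the spectrum of $K$ for $k$ particles of total momentum $p$. Let $B_D=\Z^d\cap[-D,D]^d$ and
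\begin{equation}\label{WD}
W_D=\sum_x\one\big(N_{x+B_D}>k\big),
\end{equation}
where $N_\Lambda=\sum_{x\in\Lambda}n_x$. A gas is {\it regular} if:

\smallskip\noindent
(R1) for every $D$ there is $\varepsilon>0$ with $K\ge\varepsilon W_D$;

\noindent
(R2) $\omega$ vanishes at a single momentum $p_0$, where it is a simple eigenvalue and $\sA=\frac12\nabla^2\omega(p_0)$ is positive definite.

\smallskip
Condition (R1) says that the system is not exactly at a threshold for binding more than $k$ particles. Our first result shows that regularity is the generic case, when no further symmetry is imposed.

\smallskip\noindent
{\bf Theorem 1.} {\it (i) Among the operators $h$ with a given finite support, those defining a regular gas with cluster size $k$ form an open set. (ii) For every gas $H$ there is a finite-range Hamiltonian $P\ge0$ such that, for all $\varepsilon>0$, $H+\varepsilon P$ is a regular gas with the same $\mu_c$ and $k$.}

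\smallskip
Now take a trap $V\in C^1(\R^d)$ such that, for some $c,\eta>0$,
\begin{equation}\label{trap}
V(x)\ge c|x|^\eta-C,\qquad|\nabla V(x)|\le C(1+|x|)^{\eta-1}.
\end{equation}
Let $\Psi_L$ be any ground state, over all particle numbers, of
\begin{equation}\label{HL}
H_L=H+\sum_x\big[V(x/L)-\mu\big]\,n_x .
\end{equation}
The chemical potential $\mu$ is fixed as $L\to\infty$, so the bulk is not dilute. Fix an edge point $x_0$, that is,
\begin{equation}\label{edgept}
V(x_0)=\mu-\mu_c,\qquad\nabla V(x_0)\ne0 .
\end{equation}
Put $\ell=L^{1/3}$ and $\zeta=[k^2\,\nabla V(x_0)\cdot\sA\nabla V(x_0)]^{1/3}$. Choose a matrix $G$ with $GG^{T}=\sA/\zeta$ and $kG^T\nabla V(x_0)=(\zeta,0,\dots,0)$. Measuring all the $n_x$ in $\Psi_L$ gives the random measure
\begin{equation}\label{XiL}
\Xi^L=\sum_xn_x\,\delta_{G^{-1}(x-Lx_0)/\ell}\,.
\end{equation}

\noindent
{\bf Theorem 2.} {\it Let $H$ be a regular gas and assume (\ref{trap}) and (\ref{edgept}). Suppose that the clusters are fermions, or that $d=1$. Then, in the vague topology, $\Xi^L$ converges in law to $k\,\Xi_d$, and its mean converges to $kF_d(a_1)\,da$.

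If $d=1$ and $V(x)>V(x_0)$ for all $x>x_0$, and $x_{\max}$ is the position of the rightmost particle, then
\begin{equation}\label{TWlaw}
\frac{x_{\max}-Lx_0}{w_L},\qquad w_L=\Big(\frac{\sA\,L}{k\,V'(x_0)}\Big)^{1/3},
\end{equation}
converges in law to the GUE Tracy--Widom distribution.}

\smallskip
Here $k\,\Xi_d$ is the process with kernel (\ref{Kedge}), each point being counted $k$ times. The interaction enters only through $k$, $\mu_c$ and $\sA$, which belong to a $k$-body problem. The condition on the statistics cannot be dropped.

\smallskip\noindent
{\bf Theorem 3.} {\it Let $H$ be a regular gas and assume (\ref{trap}) and (\ref{edgept}). If the clusters are bosons and $d\ge2$, there is a bounded set whose mean mass under $\Xi^L$ tends to infinity.}

\smallskip
We give two examples and then describe the argument. Complete proofs are in the Supplementary Material.

{\it Examples.} Consider spinless fermions with
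\begin{equation}\label{tV}
H=\sum_{\langle xy\rangle}\big[(a_x-a_y)^*(a_x-a_y)+g\,n_xn_y\big].
\end{equation}
This is a regular gas with $k=1$ for every $g>-2$ and every $d$. In $d=1$ it is the XXZ chain with anisotropy $\Delta=g/2$. Thus (\ref{TWlaw}) proves, for traps obeying (\ref{trap}), the Tracy--Widom law and the length scale predicted by St\'ephan \cite{Stephan} in the whole range $\Delta>-1$.

Next take fermions with $k$ internal states, put $b_x=a_{x,1}\cdots a_{x,k}$, and let
\begin{equation}\label{clustermodel}
H=\sum_{\langle xy\rangle}(b_x-b_y)^*(b_x-b_y)+\sum_xn_x(k-n_x).
\end{equation}
This is a regular gas with cluster size $k$. By Theorem~1 it remains one if we add weak single-particle hopping or any other small finite-range term. Every $k$ therefore occurs on an open set of Hamiltonians.

{\it Clusters as elementary particles.} We add a decoupled auxiliary particle $c_x$, of charge $k$ and with the statistics of a cluster. A unitary $U$ then exchanges slow clusters with slow $c$ particles. This idea goes back to Tani and Girardeau \cite{Tani,Girardeau}. Here it is applied only near the momentum $p_0$, in such a way that $U$ preserves locality and the one-cluster sector decouples exactly. In the new frame we prove, at all densities, that the energy is comparable to
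\begin{equation}\label{Eref}
\cE=\sum_x\cE_x,\qquad\cE_x=n_x+\sum_{j=1}^d(\nabla_jc_x)^*\,\nabla_jc_x ,
\end{equation}
where $\nabla_j$ is the forward lattice derivative. In this frame $n_x$ counts the particles that are not part of a slow cluster. The estimate takes over the role usually played by positivity of the interaction.

{\it Edge density.} The local terms of the Hamiltonian are still not positive, so the global estimate has to be localized. We cut the ground state in two ways. Emptying a box cannot lower the energy, while the state that keeps only the box obeys the global estimate. Together these facts bound $\cE$ inside the box by $\cE$ in a surrounding layer. The hole-filling method of elliptic regularity \cite{Widman} removes the layer term. The Pauli principle for the $c$ particles then shows that a box of side $\ell$ at the edge holds $O(1)$ particles and an energy $O(\ell^{-2})$.

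{\it Edge kernel.} Adding or removing one $c$ particle cannot lower the energy either. Up to errors $o(\ell^{-2})$, this gives two inequalities between the one-body density matrix and
\begin{equation}\label{stark}
\sh=-\nabla\cdot\sA\nabla+k\,\nabla V(x_0)\cdot y .
\end{equation}
As for ground states of a free dynamics \cite{BR}, the only solution is the projection $\one(\sh<0)$. A fermionic state whose one-body density matrix is a projection obeys Wick's rule, and this yields all the correlations. The substitution $y=Ga$ turns $\sh$ into $\zeta(-\Delta+a_1)$.

{\it Conclusion.} For a regular lattice gas, the kernel (\ref{Kedge}) describes the edge when the optimal cluster is a fermion or $d=1$, whatever happens in the bulk. In the remaining case the edge density diverges on the same scale. We have not treated self-bound systems, band minima made degenerate by a symmetry such as spin, continuum models, fixed particle number or positive temperature. It would be interesting to find the edge at the thresholds where (R1) fails.

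\onecolumngrid
\newpage

\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{secnumdepth}{1}

We prove Theorems 1--3. Constants are independent of $L$ and may change from line to line. We write $\av{A}_\Phi=\av{\Phi,A\Phi}$ and, for $z\in\R^d$, $\av z=1+|z|$. The symbol $O(D^{-\infty})$ means $O(D^{-m})$ for every $m$.

\section{Estimates for almost local operators}\label{s1}

Add at each site a two-level mode $c_x$, with $c_x^2=0$ and $\nu_x=c_x^*c_x$. It is a fermion if the clusters are fermions, and a hard-core boson otherwise. The {\it charge} is $q_x=n_x+k\nu_x$, with sum $Q$. Operators commuting with $Q$ are even. A subscript $\Lambda$ denotes a sum over $x\in\Lambda$, and $A_x$ denotes the translate of an operator $A$. The vectors $c_y^*\Omega$ are called one-$c$ states.

An operator $A$ of definite parity is {\it almost local} if all the norms
\[
\|A\|_m=\|A\|+\sup_D\,(1+D)^m\inf\{\|A-A'\|:A'\text{ supported in }B_D\}
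\]
are finite. Smallness and continuity refer to these norms. A {\it density} is a self-adjoint almost local operator that commutes with $Q$ and annihilates $\Omega$. We use one standard consequence of the Lieb--Robinson bound \cite{NSY,KS}: if $A'$ is even, self-adjoint and almost local, the time evolution generated by $\sum_xA'_x$ maps almost local operators to almost local operators, and it is jointly continuous in the time, in $A'$ and in the evolved operator.

We need three kinds of decreasing families of projections $Z_D$ supported in $B_D$. Each comes with a condition on an operator $A$.
\begin{enumerate}
\item[(a)] $Z_D=0$. There is no condition.
\item[(b)] $Z_D=\one(Q_{B_D}\le j)$. The condition is that $A$ vanishes on the states with $Q\le j$.
\item[(c)] $Z_D$ projects onto the span of two states of the cube $B_D$: the empty state and the uniform one-$c$ state. The condition is $A\Omega=0$ and $\sum_yAc_y^*\Omega=0$. We then call $A$ {\it null}.
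\end{enumerate}
The sum in (c) converges, since $A\Omega=0$ implies $\|Ac_y^*\Omega\|=O(|y|^{-\infty})$. In case (b) with $j=0$ we have $1-Z_D\le Q_{B_D}$. In case (c),
\begin{equation}\label{gap}
1-Z_D\le C(1+D)^{2d+1}\,\cE_{B_D}.
\end{equation}
Indeed, summing along a path gives $\|(c_x-c_y)\Phi\|^2\le CD\av{\cE_{B_D}}_\Phi$ for $x\neq y$ in $B_D$. Since $\nu_xc_x=0$, this also bounds $\av{\nu_x\nu_y}_\Phi=\|\nu_x(c_y-c_x)\Phi\|^2$. States with an original particle in the cube cost at least $1$, and for a single $c$ particle we use the Poincar\'e inequality. Only bonds inside the cube were used, so $Z_D$ is the projection onto the kernel of the terms of $\cE$ inside $B_D$. In particular it decreases with $D$.

\medskip\noindent
{\bf Lemma 1.} {\it Let $Z$ and $Z'$ be two of these families. Let $A$ be almost local, and suppose that $A$ satisfies the condition of $Z$ and $A^*$ that of $Z'$. Then $\|AZ_D\|+\|Z'_DA\|=O(D^{-\infty})$, and
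\begin{equation}\label{dom}
|\av{\Phi',A\Phi}|^2\le\Big\langle\sum_Dw_D(1-Z'_D)\Big\rangle_{\Phi'}\Big\langle\sum_Dw_D(1-Z_D)\Big\rangle_{\Phi}
\end{equation}
with $0\le w_D=O(D^{-\infty})$. The implied constants are bounded by multiples of norms $\|A\|_m$.}

\smallskip\noindent
{\it Proof.} Approximate $A$ within $O(D^{-\infty})$ by $A^{(D)}$ supported in $B_D$. The norm of $A^{(D)}Z_D$ is attained on a unit vector in the range of $Z_D$ that is empty outside $B_D$. On such a vector $A$ vanishes in case (b), and is $O(D^{-\infty})$ in case (c). The same applies to $A^*$. Hence $u_D:=\|AZ_{D-1}\|+\|Z'_{D-1}A\|=O(D^{-\infty})$, where $Z_{-1}=Z'_{-1}=1$. Now
\[
A=\sum_{D,D'\ge0}(Z'_{D'-1}-Z'_{D'})\,A\,(Z_{D-1}-Z_D),
\]
and each term has norm at most $\sqrt{u_Du_{D'}}$. The Cauchy--Schwarz inequality gives (\ref{dom}) with $w_D=C(1+D)^2u_D$. \eop

The proof also works if $A^{(D)}$ is an operator in $B_D$ multiplied by a unitary that acts outside $B_D$ and fixes $\Omega$. We shall use this for Jordan--Wigner strings.

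A bar denotes smearing with a nonnegative, rapidly decreasing weight that may change from line to line, as in $\bar q_x=\sum_yw(x-y)q_y$. Lemma 1 and (\ref{gap}) give
\begin{equation}\label{dom2}
\pm A_x\le\bar q_x\quad\text{for a density},\qquad\qquad\pm A_x\le\bar\cE_x\quad\text{for a null density}.
\end{equation}
The weights are small if $A$ is small. In particular, $\sum_xA_x$ is bounded on each charge sector. The vectors used below have bounded charge and decay faster than any power of the particle positions. All our operators preserve this class, so no domain questions arise.

\medskip\noindent
{\bf Lemma 2.} {\it If $A$ is a density and $\sum_xA_x$ vanishes on $Q\le k$, then $\sum_xA_x=\sum_xA'_x$ for a density $A'$ that itself vanishes on $Q\le k$ and depends continuously on $A$.}

\smallskip\noindent
{\it Proof.} Fix an orthonormal basis of charge eigenstates at each site. For a configuration $\alpha$, let $C_\alpha^*$ be the product of the operators $|\alpha_x\rangle\langle0|$ over its occupied sites, in lexicographic order. Suppose that $A$ vanishes on $Q<j$, where $j\le k$; this is true for $j=1$. By Lemma 1, the matrix elements $\av{\alpha|A|\alpha'}$ between configurations of charge $j$ are $O(D^{-\infty})$ unless both lie in $B_D$. So $A''=\sum\av{\alpha|A|\alpha'}C_\alpha^*C_{\alpha'}$ is a density, and it agrees with $A$ on $Q\le j$. The coefficient of $C_\alpha^*C_{\alpha'}$ in $\sum_xA''_x$ is $\av{\alpha|\sum_xA_x|\alpha'}=0$. Replace $A$ by $A-A''$ and continue. \eop

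\noindent
{\bf Lemma 3.} {\it Let $F=\sum_xf_x$, where the density $f$ acts only on the original particles. If $\delta>0$ and $F\ge3\delta N$ on $N\le j$, then for some $D$ and $C$,
\[
F\ge\delta N-C\sum_x\one(N_{x+B_D}>j).
\]}

\noindent
{\it Proof.} By (\ref{dom2}), we may replace $f$ by a density of finite support at a cost $\delta N/2$. Partition $\Z^d$ into cubes $\Lambda$ of side $D$. Let $F^\Lambda$ be the compression of $F$ to the states that are empty outside $\Lambda$, viewed as an operator in $\Lambda$. Then $F^\Lambda\ge\frac52\delta N_\Lambda-CD^d\one(N_\Lambda>j)$. The difference $F-\sum_\Lambda F^\Lambda$ is bounded by a constant times the number of particles within a fixed distance of the faces of the cubes. After averaging over translates of the partition this is at most $CN/D$. Take $D$ large. \eop

\section{Derivation of the Hamiltonian for elementary clusters}\label{s2}

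Let $H$ be any gas. At total momentum $p$, the $k$-particle wave functions satisfy $\psi(\alpha+y)=e^{ip\cdot y}\psi(\alpha)$. Factoring out $e^{ip\cdot X}$, with $X$ the centre of mass, turns $K$ into a family $K(p)$ of bounded operators on a fixed space, analytic in $p$. Since $E_n>n\mu_c$ for $0<n<k$, Lemma 3 with $j=k-1$ gives
\begin{equation}\label{HVZ}
K(p)\ge\delta-C\,\one(\text{the configuration fits in a translate of }B_{D_1})
\end{equation}
for some $\delta>0$ and $D_1$. The last projection has finite rank. Hence the spectrum of $K(p)$ below $\delta$ is discrete, and $0$ is an eigenvalue for some $p=p_0$. Conjugation by $\exp(ip_0\cdot\sum_xx\,n_x/k)$ preserves our class of Hamiltonians and fixes every $n_x$, so we may assume $p_0=0$.

For the rest of this section assume (R2). For $|p|\le3r$, with $r$ small, $\omega(p)$ is a simple isolated eigenvalue with a smooth normalized eigenvector $\varphi(p)$. The operator $K(p)$ changes the diameter of a configuration by a bounded amount. By the Combes--Thomas argument \cite{CT}, $\varphi(p)$ and its derivatives therefore decay exponentially in the diameter.

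Choose smooth real functions $\theta$ and $m$ on the Brillouin zone such that
\[
\theta=\pi/2\ \text{ for }|p|\le r,\qquad\theta=0\ \text{ for }|p|\ge2r,\qquad m>0,\qquad m=\omega\ \text{ for }r\le|p|\le2r .
\]
Let $t=\omega$ for $|p|\le2r$ and $t=m$ for $|p|\ge r$. Let $M=\sum\hat m(x-y)c_x^*c_y$ and $T=\sum\hat t(x-y)c_x^*c_y$ be the hopping operators with dispersions $m$ and $t$. The $k$-particle wave packet $\int\theta(p)\varphi(p)\,d^dp/(2\pi)^d$ has rapidly decreasing amplitudes $\beta(\alpha)$, so $\beta^*=\sum_\alpha\beta(\alpha)C_\alpha^*$ is almost local. Put
\begin{equation}\label{U}
S_x=\beta_x^*c_x-c_x^*\beta_x,\qquad S=\sum_xS_x,\qquad U=e^S,\qquad K'=U^*(K+M)U .
\end{equation}
The unitary $U$ conserves $Q$ and fixes $\Omega$.

\medskip\noindent
{\bf Proposition 4.} {\it Let $H$ be a gas satisfying (R2). Then
\begin{equation}\label{normal}
K'=T+\sum_x(f_x+f'_x)=\sum_x\kappa_x ,
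\end{equation}
where the density $f$ acts only on the original particles, the density $f'$ vanishes on $Q\le k$, and $\kappa$ is a null density. Moreover, for some $D_0$ and for every $D$,
\begin{equation}\label{garding}
U\cE U^*\le C\,(K+M+W_{D_0}),\qquad\qquad W_D\le C_D\,U\cE U^* .
\end{equation}
If (R1) also holds, there is $\delta>0$ such that
\begin{equation}\label{coercive}
K'\ge\delta\,\cE .
\end{equation}}

\noindent
{\it Proof.} On $Q<k$ we have $S=0$. The sector $Q=k$ consists of the one-$c$ states and the states of $k$ original particles. Let $|p\rangle=\sum_ye^{ip\cdot y}c_y^*\Omega$. At momentum $p$, $U$ is a rotation in the plane of $|p\rangle$ and $\varphi(p)$:
\begin{equation}\label{rotation}
U|p\rangle=\cos\theta(p)\,|p\rangle+\sin\theta(p)\,\varphi(p).
\end{equation}
Since $m=\omega$ on the annulus $r\le|p|\le2r$, this is an eigenvector of $K+M$ with eigenvalue $t(p)$ for every $p$. On its orthogonal complement $K+M$ is bounded below by a positive constant, by (R2) and $m>0$.

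The operator $K'$ is the sum of the translates of a density. Let $f$ be the compression of this density to the states without $c$ particles, and let $F=\sum_xf_x$. We have just shown that $K'=T+F$ on $Q\le k$, and that $F\ge3\delta N$ on $N\le k$ for some $\delta>0$. Lemma 2 gives the first equality in (\ref{normal}).

Both $f$ and $f'$ annihilate every one-$c$ state, so they are null. The function $t$ vanishes to second order at $0$. By Taylor's formula,
\[
t(p)=\sum_{i,j}(e^{-ip_i}-1)\,t_{ij}(p)\,(e^{ip_j}-1)
\]
with a smooth Hermitian matrix $t_{ij}$. Thus $T=\sum\hat t_{ij}(x-y)(\nabla_ic_x)^*\nabla_jc_y$ is also the sum of the translates of a null density. This defines $\kappa$.

The density $U^*\one(N_{B_D}>k)U$ vanishes on $Q\le k$, so it is null. The second inequality in (\ref{garding}) follows from (\ref{dom2}).

For the first one, note that $t(p)\ge\delta\sum_j|e^{ip_j}-1|^2$ after decreasing $\delta$. Apply Lemma 3 to $F$ and Lemma 1 to $f'$. We obtain $K'\ge\delta\cE-\sum_xA_x$ for a density $A$ that vanishes on $Q\le k$. The density $UAU^*$ also vanishes there, so by Lemma 1
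\[
UAU^*\le\sum_Dw_D\,\one(Q_{B_D}>k)\le\sum_Dw_D\big[\one(N_{B_D}>k)+\nu_{B_D}\big].
\]
Since $\sum_x\nu_x\le CM$, it follows that
\[
\delta\,U\cE U^*\le K+CM+\sum_Dw_DW_D .
\]
The null density $U^*\sum_{D>D_0}w_D\one(N_{B_D}>k)\,U$ tends to zero as $D_0\to\infty$. By (\ref{dom2}), $\sum_{D>D_0}w_DW_D\le\frac\delta2U\cE U^*$ for large $D_0$. The remaining terms are at most $CW_{D_0}$. This proves (\ref{garding}), and (R1) then gives (\ref{coercive}). \eop

\section{Genericity of regular gases}\label{s3}

{\it Proof of Theorem 1(i).} Let $H$ be regular and let $\tilde h$ be close to $h$, with the same support. Put $\tilde K=\tilde H-(\tilde E_k/k)N$. By ordinary perturbation theory, $\tilde K$ is strictly positive on $0<N<k$ and satisfies (R2) at a momentum close to $0$. We move this momentum to $0$, which changes $\tilde h$ by a small amount.

The construction of (\ref{normal}) used only properties of the sectors $N\le k$, so it applies to $\tilde K$. Take the same $\theta$, and $\tilde m$ close to $m$. The Combes--Thomas argument shows that $\tilde\varphi(p)$ is close to $\varphi(p)$ in exponentially weighted norms, with its derivatives. All further steps are continuous, so $\tilde\kappa-\kappa$ is a small null density. By (\ref{dom2}) and (\ref{coercive}),
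\[
\tilde U^*(\tilde K+\tilde M)\tilde U\ge\tfrac\delta2\,\cE .
\]
The second inequality in (\ref{garding}) holds for $\tilde U$ as well. Restricting to states without $c$ particles, we get $\tilde K\ge\varepsilon_DW_D\ge0$ for every $D$. Hence $\tilde H$ is a gas with cluster size $k$, and it is regular. \eop

{\it Proof of Theorem 1(ii).} Let $H$ be a gas. As in Section \ref{s2}, we may assume that $K(0)\varphi_0=0$ for a unit vector $\varphi_0$. Let $B=B_{D_1+1}$. Let $\pi$ be the projection, supported in $B$, onto the $k$-particle states of $B$ orthogonal to the restriction $\varphi_0|_B$. Put $P_1=\sum_x\pi_x\ge0$. This operator vanishes on $N<k$. For a $k$-particle wave function $\psi$ of momentum $p$,
\begin{equation}\label{P1}
\av{\psi,P_1(p)\psi}={\rm dist}\big(\psi|_B,\ \mathbb C\,\varphi_0|_B\big)^2 .
\end{equation}
In particular $P_1(0)\varphi_0=0$, so $H+\varepsilon P_1$ has the same $\mu_c$ and $k$.

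We check (R2) for $H+\varepsilon P_1$. Suppose that $K(p)\psi=P_1(p)\psi=0$ and $\psi\ne0$. By (\ref{HVZ}), $\psi(\alpha)\ne0$ for some configuration $\alpha$ in $B_{D_1}$. Its unit translates lie in $B$, and $\varphi_0$ takes the same value on all of them. Therefore (\ref{P1}) is at least $c|\psi(\alpha)|^2\sum_j|e^{ip_j}-1|^2$, which forces $p=0$. For a suitable $\lambda$, the zero mode $\psi-\lambda\varphi_0$ of $K(0)$ then vanishes on $B$, so it is zero by (\ref{HVZ}). Thus the minimum is unique and simple. The same lower bound on (\ref{P1}), applied to the lowest eigenvector at small $p$, shows that the dispersion is at least $c\varepsilon|p|^2$.

Now apply (\ref{garding}) to the gas $H+P_1$, on states without $c$ particles. It gives $W_D\le C_D(K+P_1+W_{D_0})$ for every $D$. Take $P=P_1+W_{D_0}$. Since $K+\varepsilon P\ge\min(1,\varepsilon)(K+P)$, condition (R1) holds for $H+\varepsilon P$. Since $W_{D_0}$ vanishes on $N\le k$, so does (R2). \eop

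{\it The examples.} A bond term of (\ref{tV}) has eigenvalues $0,0,2,2+g$, with eigenvectors independent of $g$. For $g>-2$ the Hamiltonian is therefore comparable to the one with $g=0$, and (R1) follows from (\ref{gap}). In (\ref{clustermodel}) the set of partially filled sites is conserved, and each such site costs at least $1$. In a cube without such sites the $b_x$ act like the $c_x$, so (\ref{gap}) again gives (R1). In both models $\mu_c=0$, and near $p=0$ the lowest band is simple with $\omega(p)=\sum_j|e^{ip_j}-1|^2$. It has no other zero, so (R2) holds.

\section{Derivation of the bound on the edge density}\label{s4}

From now on $H$ is regular. Put $v_x=V(x/L)-V(x_0)$, so that $H_L=K+\sum_xv_xn_x$. We may take $\Psi_L$ to have a definite particle number, since in general the law of the $n_x$ is a mixture of such cases. Write $Q(g)=\sum_xg_xq_x$. Let $\Psi^c_L$ be a ground state, with definite particle number, of $M+k\sum_xv_x\nu_x$. By (\ref{trap}) both ground states exist and decay faster than any power. The vector
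\[
\Phi=U^*(\Psi_L\otimes\Psi_L^c)
\]
is a ground state of $\cH=K'+U^*Q(v)U$. Unlabelled expectations refer to $\Phi$.

Since $[Q,S_x]=0$, for any real $g$ of polynomial growth we have
\begin{equation}\label{sigma}
U^*Q(g)U=Q(g)+\sum_x\sigma_x(g),\qquad
\sigma_x(g)=\sum_y(g_y-g_x)\int_0^1e^{-sS}[q_y,S_x]\,e^{sS}ds .
\end{equation}
Each $\sigma_x(g)$ is a density centred at $x$. For $g=v$ its norms are $O(\lambda_x)$, where $\lambda_x=L^{-1}\av{x/L}^{\eta-1}$. Hence
\begin{equation}\label{cH}
\cH=\sum_x\big[\kappa_x+v_xq_x+\sigma_x(v)\big],\qquad\pm\kappa_x\le\bar\cE_x,\qquad\pm\sigma_x(v)\le\lambda_x\bar q_x .
\end{equation}

\noindent
{\bf Proposition 5.} {\it Let $\Lambda$ be a cube of side $R\ge\ell$ and centre $x_\Lambda$, and let $2\Lambda$ be its concentric double. Let $v^\pm$ be the positive and negative parts of $v$, and $a_\Lambda=\max_{x\in2\Lambda}(v_x^-+\lambda_x)$. Then
\begin{equation}\label{cacc}
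Y(\Lambda):=\Big\langle\cE_\Lambda+\sum_{x\in\Lambda}v_x^+q_x\Big\rangle\le C\,(R^{-2}+a_\Lambda)\,\av{Q_{2\Lambda}}+O(R^{-\infty})\av{x_\Lambda/L}^\eta .
\end{equation}}

\noindent
{\it Proof.} For $\chi:\Z^d\to[0,1]$ define a quantum channel site by site. The $c$ particle at $x$ is kept with probability $\chi_x^2$, the Kraus operators being $1-(1-\chi_x)\nu_x$ and $\sqrt{1-\chi_x^2}\,c_x$. The original particles at $x$ are removed whenever $\chi_x<1$. Let $\cT_\chi$ be the action of this channel on even observables. It is positive and unital. It fixes $A$ if $\chi=1$ on the support of $A$, and sends $A$ to $\av A_\Omega$ if $\chi=0$ there. Also $\cT_\chi(c_x^*c_y)=\chi_x\chi_yc_x^*c_y$. Hence
\begin{equation}\label{channel}
0\le\cT_\chi(q_x)\le q_x,\qquad\cT_\chi(\cE_x)\le2\cE_x+2|\nabla\chi_x|^2q_x .
\end{equation}

Take concentric cubes $\Lambda\subset\Lambda_1\subset\Lambda_2\subset2\Lambda$, where the layer $\Lambda_2\setminus\Lambda_1$ has width $b\ge\sqrt R$. Distances are measured in the maximum norm. Let $\chi=1$ within distance $b/3$ of $\Lambda_1$, $\chi=0$ beyond distance $2b/3$, and $|\nabla\chi|\le C/b$. Call $x$ {\it inner} if its distance to $\Lambda_1$ is below $b/6$, {\it outer} if it exceeds $5b/6$, and {\it intermediate} otherwise. In the rest of the proof we omit errors $O(R^{-\infty})\av{x_\Lambda/L}^\eta$.

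By almost locality, $\cT_\chi$ fixes the inner terms $\kappa_x$ and kills the outer ones, while $\cT_{1-\chi}$ does the opposite. By (\ref{cH}) and (\ref{channel}), the sum over intermediate $x$ of $|\av{\kappa_x}|+|\av{\cT_\chi\kappa_x}|+|\av{\cT_{1-\chi}\kappa_x}|$ is at most
\[
\Sigma=C\av{\cE_{\Lambda_2\setminus\Lambda_1}}+Cb^{-2}\av{Q_{\Lambda_2}} .
\]
Let $I=\sum_{x\ {\rm inner}}\av{\kappa_x}$. Applying (\ref{coercive}) after the channel $\cT_\chi$ gives
\[
\delta\av{\cE_{\Lambda_1}}\le\delta\av{\cT_\chi\cE}\le\av{\cT_\chi K'}\le I+\Sigma .
\]
Since $\Phi$ is a ground state,
\[
0\le\av{\cT_{1-\chi}\cH-\cH}\le-I+\Sigma-\sum_{x\in\Lambda_1}v_x^+\av{q_x}+Ca_\Lambda\av{Q_{\Lambda_2}} .
\]
Adding the two inequalities eliminates $I$:
\[
Y(\Lambda_1)\le C\,[Y(\Lambda_2)-Y(\Lambda_1)]+C(b^{-2}+a_\Lambda)\av{Q_{2\Lambda}} .
\]
Thus $Y(\Lambda_1)\le\vartheta\,Y(\Lambda_2)+(b^{-2}+a_\Lambda)\av{Q_{2\Lambda}}$ with $\vartheta=C/(C+1)<1$. Iterate this, starting from $\Lambda$, with widths $b_j=R/(10j^2)$ for $j\le J=\lfloor(\log R)^2\rfloor$. The series $\sum_j\vartheta^jj^4$ converges. The last term $\vartheta^JY(2\Lambda)$ is negligible, because $Y(2\Lambda)\le CR^{d+\eta}\av{x_\Lambda/L}^\eta$. \eop

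\noindent
{\bf Corollary 6.} {\it Suppose that the clusters are fermions or that $d=1$. Let $\Lambda(z)$ be the cube of side $\ell$ centred at $Lx_0+\ell z$. There is $m_0$ such that, for all $z\in\R^d$,
\begin{equation}\label{apriori}
\av{Q_{\Lambda(z)}}+\ell^2\av{\cE_{\Lambda(z)}}\le C\av z^{m_0} .
\end{equation}}

\noindent
{\it Proof.} Let $u(z)=\av{Q_{\Lambda(z)}}$. The bonds of $\cE$ inside the cube describe free fermions with the Neumann Laplacian; for hard-core bosons in $d=1$ this follows from the Jordan--Wigner transformation. The sum of the lowest $j\ge1$ levels is at least $c\ell^{-2}(j-1)^{1+2/d}$. Also $\ell^2N_{\Lambda(z)}\ge cN_{\Lambda(z)}^{1+2/d}$, since $N_{\Lambda(z)}\le C\ell^d$. By Jensen's inequality, $u(z)^{1+2/d}\le C+C\ell^2\av{\cE_{\Lambda(z)}}$.

Since $L=\ell^3$, (\ref{trap}) gives $\ell^2a_{\Lambda(z)}\le C\av z^{\eta+1}$. Proposition 5 then yields
\[
u(z)^{1+2/d}\le C\av z^{\eta+1}\Big(1+\sup_{|z'-z|\le\sqrt d}u(z')\Big).
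\]
The number $u_*=\sup_zu(z)\av z^{-(\eta+1)d/2}$ is finite, because $u\le C\ell^d$. It satisfies $u_*^{1+2/d}\le C(1+u_*)$, so $u_*\le C$. A second use of Proposition 5 bounds $\cE$. \eop

\section{Derivation of the edge kernel}\label{s5}

We now prove the first part of Theorem 2, in the variable $y=(x-Lx_0)/\ell$. A {\it window} is the set of sites for which $y$ lies in a fixed cube.

{\it Fermion operators.} If the $c_x$ are fermions, put $\hat c_x=c_x$. If they are bosons and $d=1$, put
\[
\hat c_x=\exp\Big(\frac{i\pi}k\sum_{x'<x}q_{x'}\Big)\,c_x .
\]
In both cases the $\hat c_x$ obey the canonical anticommutation relations, they commute with all $n_{x'}$, and $\hat c_x^*\hat c_x=\nu_x$. Also, $\hat c_x$ commutes with every charge-conserving operator supported in a cube that does not contain $x$. This is why the string must involve the total charge. Replacing $c$ by $\hat c$ leaves $\cE_x$ unchanged when $n_x=0$, so the two versions of $\cE_x$ are comparable.

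Let $\hat T$ be $T$ with $c$ replaced by $\hat c$. The difference $c_x^*c_{x'}-\hat c_x^*\hat c_{x'}$ is supported between $x$ and $x'$ and annihilates the one-$c$ states. By (\ref{normal}),
\begin{equation}\label{Hhat}
\cH=\hat T+Q(v)+\sum_x\big[\rho_x+\sigma_x(v)\big],
\end{equation}
where the density $\rho$ annihilates every one-$c$ state.

{\it The interaction is negligible.} For $\phi\in C_c^\infty(\R^d)$ let $\phi_L(x)=\ell^{-d/2}\phi((x-Lx_0)/\ell)$ and $\hat c^*(\phi)=\sum_x\phi_L(x)\hat c_x^*$. This operator is bounded uniformly in $L$. We have $t(p)=p\cdot\sA p+O(|p|^3)$, and $\ell^2v_x=\nabla V(x_0)\cdot y+o(1)$ on a window. Therefore, in operator norm,
\begin{equation}\label{free}
[\hat T+Q(v),\hat c^*(\phi)]=\ell^{-2}\,\hat c^*(\sh\phi)+o(\ell^{-2}).
\end{equation}

Call an $L$-dependent vector {\it good} if its norm is bounded and the expectation of $Q_\Lambda+\ell^2\cE_\Lambda$ is bounded for every window $\Lambda$. By Corollary 6, $\Phi$ is good. So are $\hat c(\phi)\Phi$ and $\hat c^*(\phi)\Phi$. Indeed, the anticommutation relations give
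\[
\|\hat c_x\hat c^*(\phi)\Phi\|\le|\phi_L(x)|+C\|\hat c_x\Phi\|,\qquad
\|(\nabla_j\hat c_x)\hat c^*(\phi)\Phi\|\le|\nabla_j\phi_L(x)|+C\|\nabla_j\hat c_x\Phi\|,
\]
and $\sum_x|\nabla_j\phi_L(x)|^2=O(\ell^{-2})$. For $\hat c(\phi)\Phi$ the first terms on the right are absent. We claim that for good vectors $\Phi_1,\Phi_2$,
\begin{equation}\label{negl}
\sum_x\big|\av{\Phi_1,[\rho_x+\sigma_x(v),\hat c^*(\phi)]\Phi_2}\big|\le C(\ell^{-2-d/2}+\ell^{-3}).
\end{equation}
The sites outside a large window contribute $O(\ell^{-\infty})$. For the other sites write
\[
[\rho_x,\hat c^*(\phi)]=\phi_L(x)\,s_x+s'_x,\qquad s_x=\sum_{x'}[\rho_x,\hat c_{x'}^*],\qquad
s'_x=\sum_{x'}\big(\phi_L(x')-\phi_L(x)\big)[\rho_x,\hat c_{x'}^*].
\]
These operators are almost local at $x$, up to a string as in the remark after Lemma 1. The norms of $s_x$ are $O(1)$ and those of $s'_x$ are $O(\ell^{-1-d/2})$. Each commutator $[\rho_x,\hat c_{x'}^*]$ annihilates $\Omega$, and its adjoint annihilates $\Omega$ and all one-$c$ states. Moreover $s_x$ is null, because of the exclusion principle:
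\[
\sum_{x''}s_xc_{x''}^*\Omega=\sum_{x',x''}\rho_x\,\hat c_{x'}^*\hat c_{x''}^*\Omega=0 .
\]
Here the summand is antisymmetric and decays rapidly in both variables. Lemma 1 now gives
\[
\big|\av{\Phi_1,[\rho_x,\hat c^*(\phi)]\Phi_2}\big|\le C\ell^{-d/2}\,\av{\bar\cE_x}_{\Phi_1}^{1/2}\,\av{\bar\cE_x+\ell^{-2}\bar q_x}_{\Phi_2}^{1/2}.
\]
The sum over the window is $O(\ell^{-2-d/2})$. Next, $[\sigma_x(v),\hat c^*(\phi)]$ has norms $O(\ell^{-3-d/2})$. It raises the charge, so its adjoint annihilates $\Omega$. By Lemma 1 its matrix element is at most $C\ell^{-3-d/2}\av{\bar q_x}_{\Phi_1}^{1/2}$. The Cauchy--Schwarz inequality over the $O(\ell^d)$ sites gives $O(\ell^{-3})$. This proves (\ref{negl}).

{\it The one-body density matrix.} Identify lattice functions with step functions of $y$. Then $\Phi$ defines a state on the algebra of anticommutation relations over $L^2(\R^d)$, in which the modes orthogonal to the step functions are empty. Take any weak-$*$ limit point of these states as $L\to\infty$. Let $\gamma$ be its one-body density matrix: $\av{\phi,\gamma\phi'}=\lim\av{\hat c^*(\phi')\hat c(\phi)}$, and $0\le\gamma\le1$.

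A ground state satisfies $\av{A^*[\cH,A]}\ge0$. Take $A=\hat c(\phi)$ and $A=\hat c^*(\phi)$, multiply by $\ell^2$, and use (\ref{free}) and (\ref{negl}). We get
\begin{equation}\label{twoineq}
{\rm Re}\av{\phi,\gamma\,\sh\phi}\le0,\qquad{\rm Re}\av{\phi,(1-\gamma)\,\sh\phi}\ge0 .
\end{equation}
The Stark operator $\sh$ is essentially self-adjoint on $C_c^\infty$ and has no eigenvalues \cite{AH}. So (\ref{twoineq}) holds on its whole domain. Let $\phi$ have spectral support in a compact subset of $(0,\infty)$, and put $\phi_s=e^{-s\sh}\phi$. By (\ref{twoineq}), $\av{\phi_s,\gamma\phi_s}$ is nondecreasing in $s$. It is nonnegative and tends to $0$, so $\gamma\phi=0$. In the same way, using $e^{s\sh}$, we find $\gamma\phi=\phi$ on the negative spectral subspace. Therefore $\gamma=\one(\sh<0)$.

In the limit state, $\hat c(\phi)$ annihilates the state vector when $\gamma\phi=0$, and $\hat c^*(\phi)$ does so when $\gamma\phi=\phi$. By normal ordering, this determines all correlations, and they obey Wick's rule. The limit point is thus unique.

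{\it Positions of the $c$ particles.} Fix a window. Its Neumann eigenfunctions are products of cosines, and each converges to its continuum counterpart. By (\ref{apriori}), the mean number of fermions in the modes having some index larger than $j$ is at most $C/j^2$. The other modes generate a Fock space whose dimension does not depend on $L$. Hence the reduced density matrix of the window, and its one-body density matrix, converge in trace norm. The positions of the $c$ particles in $\Phi$ therefore converge in law, together with their mean density, to the determinantal process with kernel $\one(\sh<0)$.

{\it Return to the original particles.} Let $g_x=g((x-Lx_0)/\ell)$ with $g\in C_c^\infty(\R^d)$ real. We compare four random variables:
\[
\sum_xg_xn_x\ \text{ in }\Psi_L,\qquad Q(g)\ \text{ in }U\Phi,\qquad Q(g)\ \text{ in }\Phi,\qquad k\sum_xg_x\nu_x\ \text{ in }\Phi .
\]
The last two differ by $O(\ell^{-2})$ in $L^1$, since $n_x\le\cE_x$. The density $U^*\nu_0U$ is null, by (\ref{rotation}) and $\cos\theta(0)=0$. So by (\ref{dom2}) the first two also differ by $O(\ell^{-2})$ in $L^1$.

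For the middle pair put $X_0=Q(g)$ and $X_1=U^*Q(g)U$. By (\ref{sigma}) and Lemma 1, for unit vectors and a large window $\Lambda$,
\begin{equation}\label{X01}
|\av{\Phi_1,(X_1-X_0)\Phi_2}|\le C\ell^{-1}\av{1+Q_\Lambda}_{\Phi_1}^{1/2}\av{1+Q_\Lambda}_{\Phi_2}^{1/2}.
\end{equation}
Hence the means differ by $O(\ell^{-1})$. Applying (\ref{dom2}) to $Uq_0U^*$ and to $U^*q_0U$ gives
\begin{equation}\label{QQ}
Q_\Lambda\le C\,U^*Q_{2\Lambda}U+O(\ell^{-\infty}),\qquad U^*Q_{\Lambda}U\le C\,Q_{2\Lambda}+O(\ell^{-\infty}).
\end{equation}
Now $X_0$ commutes with $Q_\Lambda$, and $X_1$ commutes with $U^*Q_{2\Lambda}U$. So the mean of $Q_\Lambda$ is bounded in the vectors $e^{isX_0}\Phi$ and $e^{isX_1}\Phi$. Duhamel's formula and (\ref{X01}) give $\av{e^{iX_1}}-\av{e^{iX_0}}=O(\ell^{-1})$.

Thus, for every $g$, the characteristic function and the mean of $\sum_xg_xn_x$ converge to those of $k$ times the linear statistic of the determinantal process. After the substitution $y=Ga$, its kernel becomes $\one(-\Delta+a_1<0)={\cal K}_{\rm edge}$. This proves the first part of Theorem 2. \eop

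\section{Reduction to the Tracy--Widom law in $d=1$}\label{s6}

For $d=1$, $\Xi_1$ is the Airy point process, whose largest point has the Tracy--Widom law \cite{TW}, and $G\ell=w_L$. It remains to exclude particles far to the right.

Let $r\ge s\ell$ with $s$ large, and consider sites with $x-Lx_0\in[r/2,4r]$. The assumptions on $V$ give $v_x\ge c\,(r/L)\av{r/L}^{\eta-1}$ and $\lambda_x\le CL^{-1}\av{r/L}^{\eta-1}$ there. Let $\Lambda$ be an interval of length comparable to $r$, with $2\Lambda$ in this range. Dividing (\ref{cacc}) by $\min_\Lambda v$, we obtain
\[
\av{Q_\Lambda}\le C\Big(\frac L{r^3}+\frac1r\Big)\av{Q_{2\Lambda}}+O(r^{-\infty})\le C\,\frac\ell r\,\av{Q_{2\Lambda}}+O(r^{-\infty}).
\]
By (\ref{apriori}), the mean charge in the whole range is at most $C(r/\ell)^{m_0+1}$. Fix an integer $j\ge m_0+2$. Cover $Lx_0+[r,2r]$ by intervals of length $2^{-j}r$, and apply the last inequality $j$ times to each. The mean charge of $Lx_0+[r,2r]$ is then at most $C\ell/r$. Summing over dyadic values of $r$, the mean charge of $\Phi$ beyond $Lx_0+s\ell$ is at most $C/s$.

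Since $U^*n_xU\le\bar q_x$, the mean number of particles of $\Psi_L$ beyond $Lx_0+2s\ell$ is at most $C/s+o(1)$. Letting $L\to\infty$ and then $s\to\infty$ completes the proof of Theorem 2. \eop

\section{Bosonic clusters in $d\ge2$}\label{s7}

We prove Theorem 3. Let $\Lambda_R$ be the window $|y|_\infty\le R$. Fix $R\ge1$ so large that the Dirichlet realization of $\sh$ on $(-R,R)^d$ has a negative eigenvalue $-\lambda$.

Proposition 5 did not use the statistics. It gives $\av{\cE_\Lambda}\le C\ell^{-2}\av{Q_{2\Lambda}}+O(\ell^{-\infty})$ for each window $\Lambda\supset\Lambda_R$. Combine this with (\ref{QQ}) and with $U^*\nu_xU\le\bar\cE_x$. We obtain
\[
\av{Q_\Lambda}\le C\av{N_{2\Lambda}}_{\Psi_L}+C\ell^{-2}\av{Q_{8\Lambda}}+O(\ell^{-\infty}).
\]
We iterate $d$ times and use the trivial bound $Q\le C\ell^d$ in a window. This gives a fixed window $\Lambda'$ such that
\begin{equation}\label{bosbound}
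\av{Q_{\Lambda_{4R}}}+\ell^2\av{\cE_{\Lambda_{4R}}}\le C\big(1+\av{N_{\Lambda'}}_{\Psi_L}\big).
\end{equation}

Suppose that the right side stays bounded along a subsequence. Apply the channel $\cT_{1-\chi}$, where $\chi=1$ on $\Lambda_{2R}$, $\chi=0$ outside $\Lambda_{3R}$, and $|\nabla\chi|\le C/\ell$. This empties $\Lambda_{2R}$. By (\ref{cH}), (\ref{channel}) and (\ref{bosbound}), it raises the energy by at most $C_0\ell^{-2}$.

Fix an integer $j>2C_0/\lambda$. In $d\ge2$ the diagonals $y_i=y_{i'}$ have codimension at least two, so they have zero $H^1$ capacity. We can therefore approximate the $j$-th tensor power of the Dirichlet eigenfunction by a normalized, symmetric, smooth function $\psi$, compactly supported in $(-R,R)^{dj}$ away from the diagonals, with $\av{\psi,\sum_i\sh_i\psi}\le-j\lambda/2$.

Insert $j$ particles of type $c$ in the emptied region, with the discretized wave function $\psi$. They are at distance at least $c\ell$ from each other and from all other particles. By Lemma 1, the terms $f_x+f'_x$ in (\ref{normal}) change the energy by $O(\ell^{-\infty})$, and the terms $\sigma_x(v)$ by $O(\ell^{-3})$. The term $T+Q(v)$ changes it by at most $\ell^{-2}(-j\lambda/2+o(1))$. The total change is negative for large $L$, which is impossible for a ground state. Hence $\av{N_{\Lambda'}}_{\Psi_L}\to\infty$. \eop

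\end{document}
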